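# Sharp Thresholds for Exact Subgroup Recovery in the Generalized Heterogeneous Functional Model

Claude

*Autonomous unpublished manuscript*

## Abstract

The effect of a functional covariate on an outcome may differ across latent subgroups of subjects. The main theorem of Sun, Zhao and Xue (2025) asserts that one response per subject suffices to recover all covariate-specific subgroups and to estimate all coefficient functions uniformly. We show that no method achieves this at a fixed noise level, and we determine when it can be achieved. For regular designs and the smoothness assumed in that work, both conclusions are attainable if and only if the error of an oracle test between subgroups is $o(1/n)$. One estimator attains this boundary for Gaussian and other exponential family outcomes, without knowing the noise level or the numbers of subgroups. We also find an obstruction that survives without noise. For Gaussian noise level $\sigma$, smoothness $s$ and covariance eigenvalues $k^{-2a}$, the minimax misclassification rate is of order $\sigma+n^{-(s+a)}$. Exact recovery in the worst case therefore requires $n\sigma\to0$ and $s+a>1$. Finally, with two subgroups per covariate and negligible noise, the number of covariates can grow up to $(s+a-1)\log_2 n$, and this constant is sharp.

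## 1 Introduction

Wearable devices record daily activity curves for large cohorts, and scalar-on-function regression relates these curves to health outcomes. A single coefficient function may be inadequate for a large population. Sun, Zhao and Xue (2025) therefore gave each subject its own coefficient functions, with a separate latent partition of the subjects for each covariate. Their Theorem 1, retained in Sun, Zhao and Xue (2026), makes two claims about a pairwise fusion estimator for Gaussian outcomes: all subject-specific functions are estimated consistently in the supremum norm, and all partitions are recovered with probability tending to one.

Existing theory does not say when these goals can be reached. Yao, Fu and Lee (2011) estimate the components of a functional mixture. Following Ma and Huang (2017), Sun, Liu and Wang (2022) study the oracle fit as a local minimizer of a concave fusion criterion, which does not show how to select that minimizer from the data. Alternating minimization solves noiseless mixed regression in finite dimension (Yi et al., 2014; Ghosh and Ramchandran, 2020), and grouped panel methods classify subjects consistently from long individual records (Bonhomme and Manresa, 2015).

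The closest sharp results concern parametric mixtures. There, Lloyd-type algorithms attain the optimal error exponent up to a factor $1+o(1)$ (Lu and Zhou, 2016; Gao and Zhang, 2022; Dreveton et al., 2024), and Ndaoud (2022) quantifies the cost of unknown high-dimensional centers. The functional problem differs in two ways. Two regression surfaces can be within order $1/n$ of each other at an observed covariate. Moreover, an infinite-dimensional coefficient cannot be learned exactly, even from noiseless data.

In this paper, we replace the theorem of Sun, Zhao and Xue by a necessary and sufficient condition for its two conclusions. First, we show that the conclusions are attainable exactly when $ne_n\to0$, where $e_n$ is the error of an oracle that knows the subgroup coefficient functions. The condition fails for one response with fixed noise, so the original statement needs correction. Our estimator is built on their pre-clustering loss rather than their fusion penalty, and it also covers repeated and non-Gaussian responses.

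Second, we extend the theory to every smoothness $s>0$, find the minimax misclassification rate, and locate a phase transition at $s+a=1$. Third, for two subgroups we obtain the optimal limiting probability of exact recovery at the critical noise level. Fourth, we let the number of covariates diverge and determine how many subgroup labels a single response can reveal.

Section 2 describes the model and the estimators, Section 3 states the results, and Section 4 discusses their scope. All proofs are in the Supplementary Materials at the end of the paper.

## 2 Methodology

In this section, we set up the model and define two estimators, one for a fixed and one for a diverging number of covariates.

### 2.1 Generalized Heterogeneous Functional Model

Subject $i\in\{1,\dots,n\}$ supplies $m\ge1$ pairs $(X_{il},Y_{il})$, and all $nm$ pairs are independent. Each $X_{il}$ is a copy of $X=(1,X_1,\dots,X_p)\in\mathbb H=\mathbb R\times L^2[0,1]^p$. Given $X_{il}$, the response has density $\exp\{(y\theta_{il}-b(\theta_{il}))/\sigma^2-c(y,\sigma)\}$, where
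$$\theta_{il}=\alpha+\sum_{j=1}^p\int_0^1X_{ilj}(t)\beta_{ij}(t)\,dt. \tag{1}$$
The case $m=1$ is the model of Sun, Zhao and Xue with canonical link. Gaussian responses have $b(\theta)=\theta^2/2$ and variance $\sigma^2$. Binary responses have $b(\theta)=\log(1+e^\theta)$ and $\sigma=1$. Both $m$ and $\sigma$ may depend on $n$.

For each $j$, the functions $\beta_{1j},\dots,\beta_{nj}$ take $K_j$ distinct values, which define a partition $\mathcal G_j$ of the subjects into subgroups.

A *dictionary* $B$ consists of an intercept and, for each $j$, a list of $K_j(B)$ functions called *entries*. A *cell* $v$ selects one entry for each covariate. The vector $B_v\in\mathbb H$ consists of the intercept and the selected entries. There are $\mathcal K(B)=\prod_jK_j(B)$ cells. We write $B^*$ for the true dictionary, $\mathcal K=\mathcal K(B^*)$, and $z_i$ for the cell of subject $i$, so that $\theta_{il}=\langle X_{il},B^*_{z_i}\rangle$. The labels $z_i$ are nonrandom, and cells may be empty.

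Let $\|\cdot\|_{C^s}$ be the Hölder norm of order $s>0$, and set
$$\mathcal F=\{h\in\mathbb H:\ |h_0|\le R,\ \max_{j\ge1}\|h_j\|_{C^s}\le R\}.$$
Given an upper bound $\bar K$, a dictionary is *admissible* if $K_j(B)\le\bar K$ for all $j$ and $B_v\in\mathcal F$ for all $v$. The loss of subject $i$ is
$$L_i(h)=\sum_{l=1}^m\{b(\langle X_{il},h\rangle)-Y_{il}\langle X_{il},h\rangle\}.$$

### 2.2 Cross-fitted Alternating Method (CAM)

Split the subjects into $\lceil\log n\rceil$ folds of nearly equal size, and fix $\lambda>0$. For each fold, with complement $I$, do the following.

**Step 1.** Among admissible dictionaries whose intercept and entries lie in minimal supremum-norm $\lambda$-nets of $[-R,R]$ and of the Hölder ball, minimize
$$\frac1{nm}\sum_{i\in I}\min_vL_i(B_v)+\lambda\sum_{j=1}^pK_j(B). \tag{2}$$

**Step 2.** Repeat $\lceil\log^2n\rceil$ times: choose $\tilde z_i\in\arg\min_vL_i(B_v)$ for $i\in I$, then replace $B$ by a minimizer of $\sum_{i\in I}L_i(B_{\tilde z_i})$ over admissible dictionaries of the same sizes. Call the result $\hat B$.

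**Step 3.** For each subject $i$ in the fold, choose $\hat z_i\in\arg\min_vL_i(\hat B_v)$.

To align the folds, let $\hat\beta_{ij}$ be the entry for covariate $j$ in the first fold's dictionary that is closest in $L^2$ to the $j$-th function of $\hat B_{\hat z_i}$. Subjects with equal $\hat\beta_{ij}$ form the subgroups of $\hat{\mathcal G}_j$.

Step 1 has at most $\exp(C\lambda^{-1/s})$ candidates, which is $n^{o(1)}$ when $\lambda\ge1/\log\log n$. Step 2 solves $O(\log^3n)$ convex problems in total. Held-out classification followed by alignment is borrowed from Gao et al. (2017).

### 2.3 Minimal Dictionary Method (MDM)

For Gaussian responses with $m=1$ and diverging $p$, we replace Steps 1 and 2. Put $\tau(B)=1/\{n\mathcal K(B)\log^3n\}$. Let $\hat B$ have the fewest cells among the admissible dictionaries satisfying
$$\min_v|Y_i-\langle X_i,B_v\rangle|\le\tau(B)\quad\text{for all }i\in I. \tag{3}$$
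If there is none, $\hat B$ is arbitrary. Step 3 and the alignment are unchanged.

## 3 Theory

### 3.1 Consistency of CAM

We begin with notation and conditions. Let $\Gamma=E(X\otimes X)$ and $\|h\|_\Gamma^2=E\langle X,h\rangle^2$. For a single function attached to covariate $j$, put $\|h_j\|_\Gamma^2=E(\int X_jh_j)^2$. Unless stated otherwise, $p$ and the law of $X$ are fixed. Let $A\ge1$, $\pi_0>0$ and $\Delta>0$ be constants.

**(A1)** The operator $\Gamma$ is injective and has finite trace. For some $a\ge1/2$, its ordered eigenvalues satisfy $\sum_{k>D}\mu_k\le AD^{1-2a}$ for all $D\ge1$.

**(A2)** The dictionary $B^*$ is admissible.

**(A3)** Whenever $\|g\|_\Gamma=\|h\|_\Gamma=1$ and $t>0$,
$$Ee^{\langle X,h\rangle^2/A}\le2,\qquad E\big[e^{|\langle X,h\rangle|}\mathbf 1\{|\langle X,g\rangle|\le t\}\big]\le At.$$
If $p\ge2$, then also $\|h_j\|_\Gamma\le A\|h\|_\Gamma$ for all $h\in\mathbb H$ and $j\ge1$.

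**(A4)** We have $0<\sigma\le A$. Moreover, $1/A\le b''\le A$ on an interval of natural parameters that almost surely contains $\langle X,h\rangle$ for all $h\in3\mathcal F$.

**(A5)** We have $\mathcal K\ge2$, and every subgroup of every $\mathcal G_j$ has at least $\pi_0n$ members.

**(A6)** Distinct true entries for the same covariate are at least $\Delta$ apart in $L^2$.

Conditions (A2), (A5) and (A6) correspond to (C2), (C5) and (C6) of Sun, Zhao and Xue, who take $s\ge1$. Injectivity is needed to identify the coefficients. The eigenvalue bound is automatic for $a=1/2$, and we assume no eigengaps and nothing about the eigenfunctions. Condition (A4) holds for Gaussian responses, and for binary and Poisson responses when $\|X\|$ is bounded.

Condition (A3) is an additional requirement on the design, and its last part excludes collinearity between covariates. Section S6 verifies it for standard designs and shows that it cannot simply be omitted.

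Let $P_v$ be the law of one subject's data under $B_v^*$, and define
$$e_n=\max_{v\ne w}\int\min(dP_v,dP_w),\qquad \rho=s+a,\qquad \omega(t)=\sup\{\|h\|_\infty:h\in2\mathcal F,\ \|h\|_\Gamma\le t\}.$$
Here $\|h\|_\infty$ is the largest supremum norm of a component of $h$. The number $e_n$ is the sum of the two error probabilities of the best test between the hardest pair of cells. Compactness and injectivity give $\omega(t)\to0$ as $t\to0$.

The subgroup misclassification rate, sMR, is the fraction of subjects misplaced under the best one-to-one matching of $\hat{\mathcal G}_j$ with $\mathcal G_j$, maximized over $j$. The following theorem is our main result. It holds uniformly over the dictionaries and labels allowed by the conditions.

**Theorem 1.** *Assume (A1)–(A6) and $m\le\log^2n$. Let $\lambda\to0$, $\lambda\ge1/\log\log n$ and $\sigma/\sqrt m=o(\lambda)$. Fix $q>0$ and $\gamma\in(0,\rho)$. There are a constant $C$ and a sequence $\xi_n\to0$, with $\xi_n\le C\omega(\sigma+n^{-\rho})$, such that CAM has the following properties for large $n$.*

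*(i) With probability at least $1-Cn^{-q}$, every fitted dictionary has the true sizes $K_1,\dots,K_p$ and, after relabeling, is within $\xi_n$ of $B^*$ in the supremum norm.*

*(ii) We have*
$$E(\mathrm{sMR})\le\{Cm(\sigma+n^{-\rho})\}^m+Cn^{-q}.$$
*If $\sigma\ge n^{-\rho+\gamma}$, then also $E(\mathrm{sMR})\le(\mathcal K-1+o(1))e_n+Cn^{-q}$.*

*(iii) If $ne_n\to0$ and $m\rho>1$, then*
$$\Pr\Big(\max_{i,j}\|\hat\beta_{ij}-\beta_{ij}\|_\infty\le\xi_n\ \text{ and }\ \hat{\mathcal G}_j=\mathcal G_j\text{ for all }j\Big)\to1. \tag{4}$$

*Whenever $ne_n=O(1)$, the choice $\lambda=1/\log\log n$ meets the tuning requirements.*

Equation (4) contains both conclusions sought by Sun, Zhao and Xue. Their smoothness assumption gives $\rho\ge3/2$, so $m\rho>1$ holds already for one response per subject. With $\lambda=1/\log\log n$, the method uses no knowledge of $\sigma$, $\Gamma$, $a$, $\Delta$, $\pi_0$ or the $K_j$.

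### 3.2 Lower Bounds and Sharp Thresholds

In this subsection, we show that neither requirement in Theorem 1(iii) can be relaxed. We take $\pi_0<1/(2\bar K)$ and $n$ large. The first bound needs no condition on the design.

**Theorem 2.** *In model (1), fix an admissible $B^*$ with $\mathcal K\ge2$ that satisfies (A6). For every estimator, even one that knows $B^*$, there are labels satisfying (A5) for which*
$$\Pr(\hat{\mathcal G}_j=\mathcal G_j\text{ for all }j)\le e^{-(n-1)e_n/4}.$$
*The same statement holds for the event $\max_{i,j}\|\hat\beta_{ij}-\beta_{ij}\|_\infty<\Delta/2$. There are also such labels for which $E(\mathrm{sMR})\ge ce_n$, where $c>0$ depends only on $\pi_0$.*

Under (A1)–(A6) and $m\rho>1$, conclusion (4) is therefore attainable uniformly over the labels **if and only if $ne_n\to0$**. The restriction $m\le\log^2n$ is harmless, because $e_n\le2e^{-cm}$ by (11) below and surplus responses can be discarded.

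For one Gaussian response, $e_n=\max_{v\ne w}\Pr(|\langle X,B_v^*-B_w^*\rangle|\le2\sigma|N|)$, where $N$ is an independent standard normal variable. Hence $n\sigma\to0$ is sufficient. It is also necessary when one of these differences has a density bounded below near zero.

For fixed $\sigma$ and $B^*$, as with binary outcomes, $e_n\asymp m^{-1/2}e^{-mJ}$, where $J$ is the smallest Chernoff information per observation between two cells (Bahadur and Ranga Rao, 1960). The condition then takes the Chernoff form $mJ+\frac12\log m-\log n\to\infty$.

**Remark.** Theorem 2 rules out Theorem 1 of Sun, Zhao and Xue for fixed $\sigma>0$. Take $m=p=1$, a bounded covariate $X_1\ge1$, and the constant coefficient functions $0$ and $1$, so that $e_n$ is a positive constant. Their criterion is convex, and strictly convex in the fitted values. All its local minimizers thus share the same fitted values, and the residuals sum to zero. If one minimizer were uniformly consistent, these fitted values would be uniformly consistent for the means. The two possible means of a subject differ by at least one, so rounding would recover all labels, contradicting Theorem 2.

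This example satisfies their design condition (C4) when the B-splines $N_k$ have unit $L^2$ norm. If the B-splines instead sum to one on $M$ knot intervals, then $\sum_k(\int N_kX_1)^2\le\|X_1\|_2^2/M$, and their conditions (C1), (C3) and (C4) cannot hold together.

The next result describes the critical noise level.

**Proposition 3.** *Assume (A1)–(A6) with Gaussian responses, $m=p=1$, $K_1=2$, $\rho>1$ and fixed $B^*$. Suppose that $\langle X,B_2^*-B_1^*\rangle$ has a density $f$ that is continuous at zero, and that $n\sigma\to t\in(0,\infty)$. Then CAM with $\lambda=1/\log\log n$ satisfies*
$$\Pr(\hat{\mathcal G}_1=\mathcal G_1)\to\exp\{-\sqrt{8/\pi}\,f(0)\,t\}.$$
*No estimator has a larger limiting success probability in the worst case over the labels.*

We now turn to the term $n^{-\rho}$, which an oracle does not pay. Let $\psi_1=1,\psi_2,\dots$ be a periodized orthonormal Daubechies wavelet basis with more than $s+1$ continuous derivatives, ordered by level. For $a>1/2$, consider the design
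$$X_j=\sum_{k\ge1}k^{-a}\zeta_{jk}\psi_k,\qquad \zeta_{jk}\text{ independent and uniform on }[-1,1]. \tag{5}$$
Each $X_j$ is bounded in $L^2$, and (A1) and (A3) hold.

**Theorem 4.** *Take Gaussian responses with $0\le\sigma\le A$, design (5), $K_1=\dots=K_p=2$ and $R\ge2\Delta$. Infima below are over all estimators, and suprema are over the dictionaries and labels satisfying (A2), (A5) and (A6).*

*(i) For fixed $m$ and $p$, there is $c>0$ such that $\inf\sup E(\mathrm{sMR})\ge c(\sigma+n^{-\rho})^m$.*

*(ii) Let $m=1$ and $1\le p\le A\log n$. If $n2^p(\sigma+n^{-\rho})/p$ is bounded away from zero, then so is $\inf\sup\Pr(\hat{\mathcal G}_j\ne\mathcal G_j\text{ for some }j)$.*

For this design, fixed $m$ and $p$, and $\sigma\to0$, Theorems 1 and 4 give
$$\inf\sup E(\mathrm{sMR})\asymp\big(\sigma+n^{-(s+a)}\big)^m,$$
with no logarithmic gap. With one response, exact recovery is possible if and only if $n\sigma\to0$ and $s+a>1$. When $s+a\le1$, it is impossible even at $\sigma=0$, although the oracle then makes no errors.

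### 3.3 Theory for a Diverging Number of Covariates

Because the partitions are covariate-specific, one response must determine $p$ labels. The following theorem shows that this remains possible with polynomially many cells.

**Theorem 5.** *Take Gaussian responses with $\sigma\ge0$, $m=1$ and $2\le p\le A\log n$. Suppose that the $X_j$ have a common fixed marginal law, that $(1,X_1)$ satisfies (A1), and that (A2), (A3), (A5) and (A6) hold with constants independent of $n$. If*
$$n\mathcal K(\sigma+n^{-\rho})\le n^{-\gamma}$$
*for some $\gamma>0$, then MDM satisfies (4) for a sequence $\xi_n\to0$.*

Consider design (5) with $K_j=2$, $\sigma=n^{-\kappa}$ and $\min(\kappa,s+a)>1$. Theorems 4(ii) and 5 place the transition at
$$p=\{\min(\kappa,s+a)-1\}\log_2n,$$
with a sharp leading constant. If $\min(\kappa,s+a)>2$, exact recovery is thus possible even when no two subjects have the same vector of coefficient functions.

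## 4 Discussion

Two quantities govern subgroup recovery in this model. One is the oracle testing error $e_n$. The other is the prediction error $n^{-(s+a)}$ that remains without noise, an analogue of the radius of random information studied by Hinrichs et al. (2021). Once (4) holds, any estimator designed for known subgroups can be applied to the estimated ones, and it agrees with its oracle version with probability tending to one.

Several limitations remain. Our methods use $s$, $R$ and $\bar K$, and they assume fully observed curves. We do not claim that $\xi_n$ is optimal. Theorem 4 establishes sharpness over the designs allowed by our conditions, and particular designs may be easier. Finally, MDM is an exhaustive search, and we do not know whether an efficient method reaches the threshold in Theorem 5.

## Supplementary Materials

Constants $c,C>0$ may change between occurrences, and $n$ is large. An event holds *with high probability* (w.h.p.) if its complement has probability $O(n^{-q})$ for every $q$. Such events can be intersected over all folds.

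### S1 Preliminaries

For independent centered Hilbert-valued variables and $q\ge2$, the Marcinkiewicz–Zygmund inequality gives
$$\Big\|\sum_{l\le k}W_l\Big\|_{L_q}\le C_q\sqrt k\,\max_l\|W_l\|_{L_q}. \tag{6}$$
In particular, $n^{-1}$ times a sum of at most $n$ independent variables with bounded moments of all orders is w.h.p. within $n^{-1/4}$ of its mean. By (A3) and Minkowski's inequality, every bounded linear image $Z$ of $X$ satisfies $\|Z\|_{L_q}\le C_q\|Z\|_{L_2}$.

Write $x_i(h)=(\langle X_{il},h\rangle)_{l\le m}$ and $\epsilon_i=(Y_{il}-b'(\theta_{il}))_{l\le m}$. For an admissible dictionary $B$ of the true sizes, put
$$g_{iv}=x_i(B^*_v-B^*_{z_i}),\quad u_{iv}=x_i(B_v-B_v^*),\quad U_i=\max_v\|u_{iv}\|,\quad r(B)=\max_v\|B_v-B_v^*\|_\Gamma.$$
Since $\omega(t)\to0$, (A6) implies $\|B_v^*-B_w^*\|_\Gamma\ge c$ for $v\ne w$. Convexity of $\mathcal F$ gives $\omega(Ct)\le C\omega(t)$ for $C\ge1$.

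For $h\ne0$, (A3) yields
$$\Pr(|\langle X,h\rangle|\le t\|h\|_\Gamma)\le At,\qquad \Pr(\|x_i(h)\|\le t\sqrt m\|h\|_\Gamma)\le3At. \tag{7}$$
Indeed, on the second event at least half of the coordinates have modulus at most $\sqrt2t\|h\|_\Gamma$, and Markov's inequality applies to their number.

Let $y=x_i(h)$ with $h\in2\mathcal F$. The exponential family form and (A4) give $E(e^{\epsilon_{il}y_l/\sigma^2}\mid X_{il})\le e^{Ay_l^2/(2\sigma^2)}$. Taking $h$ in the intercept direction shows that $\epsilon_{il}/\sigma$ has uniformly subexponential conditional tails. Replacing $h$ by a small multiple of itself gives, for fixed $\kappa>0$,
$$\Pr(\epsilon_i^Ty\ge\kappa\|y\|^2\mid X_{i1},\dots,X_{im})\le e^{-c_\kappa\|y\|^2/\sigma^2}. \tag{8}$$

For $h\in\mathcal F$ and $y=x_i(h-B_v^*)$, Taylor's formula gives a vector $d_{iv}$, not depending on $h$, with $\|d_{iv}\|\le A\|g_{iv}\|$ and
$$\frac{\|y\|^2}{2A}\le L_i(h)-L_i(B^*_v)+(\epsilon_i+d_{iv})^Ty\le\frac A2\|y\|^2. \tag{9}$$
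Expand $L_i(B_v)$ and $L_i(B_{z_i})$ around $B^*_{z_i}$, and use $\|g+u\|^2\ge\|g\|^2/2-\|u\|^2$. This shows that
$$L_i(B_v)\le L_i(B_{z_i})\ \Longrightarrow\ \frac{\|g_{iv}\|^2}{4A}\le\epsilon_i^T(g_{iv}+u_{iv}-u_{iz_i})+AU_i^2. \tag{10}$$

Define $Q$ by $e^{-Q}=\max_{v\ne w}Ee^{-\|x_i(B^*_v-B^*_w)\|^2/\sigma^2}$, and let $H=\min(Q,\log n)$. Then
$$m\max\{c,\log(c/\sigma)\}\le Q\le Cm/\sigma^2,\qquad \tfrac12e^{-AQ}\le e_n\le2e^{-cQ}. \tag{11}$$
For the first bound, (7) and $\sigma\le A$ show that each of the $m$ independent coordinates contributes a factor at most $\min(C\sigma,1-c)$. The second bound is Jensen's inequality. For the third, condition on the covariates, use $\int\min(dP,dP')\ge\frac12e^{-\mathrm{KL}(P,P')}$ (Tsybakov, 2009, Lemma 2.6), bound the divergence by (9), and apply Jensen's inequality. For the fourth, apply (8) and (10), with $B=B^*$, to the likelihood ratio test, and use Jensen's inequality again.

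Under the assumptions of Theorem 1, $m/\sigma^2\to\infty$. Hence $H\to\infty$ and $m\le CH^2$. Also, $ne_n=O(1)$ forces $m/\sigma^2\ge c\log n$ by (11), which proves the theorem's last sentence.

### S2 Proof of Theorem 1

For a set $S$ of subjects, put $\|h\|_S^2=(nm)^{-1}\sum_{i\in S}\|x_i(h)\|^2$. The first lemma combines smoothness and eigenvalue decay in the manner of Crambes, Kneip and Sarda (2009).

**Lemma S1.** *Fix $\delta>0$. There are $\eta>0$ and $C_\delta$ such that, for any nonrandom set $G$ of subjects, w.h.p. every $h\in2\mathcal F$ satisfies*
$$\Big|\|h\|_G^2-\frac{|G|}n\|h\|_\Gamma^2\Big|+\max_{|S|\le\eta n}\|h\|_S^2\le\delta\|h\|_\Gamma^2+C_\delta n^{-2\rho}, \tag{12}$$
$$\Big|\frac1{nm}\sum_{i\in G}\epsilon_i^Tx_i(h)\Big|\le C\sigma n^{-\gamma/(8\rho)}\big(\|h\|_\Gamma+n^{-\rho+\gamma/2}\big). \tag{13}$$

*Proof.* For an integer $D\ge1$, let $V$ be spanned by the intercept direction, the first $2D$ eigenvectors of $\Gamma$, and the piecewise polynomials of degree $\lceil s\rceil-1$ on $D$ equal intervals in each coordinate. Then $\dim V\le CD$. Let $\Pi$ be the orthogonal projection onto $V$, and let $\Pi^\perp$ be its complement.

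By (A1), $\mu_{2D+1}\le AD^{-2a}$. Thus $\Pi^\perp\Gamma\Pi^\perp$ has norm at most $AD^{-2a}$ and trace at most $AD^{1-2a}$. For $h\in2\mathcal F$, Taylor approximation gives
$$\|\Pi^\perp h\|\le CD^{-s},\qquad\|\Pi^\perp h\|_\Gamma\le CD^{-\rho}. \tag{14}$$

Choose a $\Gamma$-orthonormal basis $(\phi_k)$ of $V$, and set $Z=((\langle X,\phi_k\rangle)_k,\,D^a\Pi^\perp X)$. Let $\tilde h$ consist of the coordinates of $\Pi h$ in this basis, followed by $D^{-a}\Pi^\perp h$. Then
$$\langle X,h\rangle=\langle Z,\tilde h\rangle,\quad\|\tilde h\|\le\|h\|_\Gamma+CD^{-\rho},\quad\|E(Z\otimes Z)\|\le C,\quad E\|Z\|^2\le CD.$$

We use Theorem 9 of Koltchinskii and Lounici (2017). It concerns $k$ independent copies of a centered Hilbert-valued vector whose linear forms have sub-Gaussian norm at most a constant times their $L_2$ norm. If the covariance has norm at most $C$ and trace at most $CD$, it gives, for $t\ge1$ and with probability at least $1-e^{-t}$,
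$$\Big\|\sum_{l\le k}\{Z_l\otimes Z_l-E(Z\otimes Z)\}\Big\|\le C\{\sqrt{k(D+t)}+D+t\}.$$
It applies here by (A3), after multiplying each $Z_l$ by an independent random sign.

Take $D=\lceil\delta'n\rceil$ and $t=2\delta'n$, with $\delta'$ small. For $k\le nm$, the bound is at most $C\sqrt{\delta'}\,nm$. Choose $\eta\le\delta'$ so small that there are at most $e^{\delta'n}$ sets $S$ with $|S|\le\eta n$. A union bound over these sets and $G$ proves (12).

For (13), take $D=\lceil n^{1-\gamma/(2\rho)}\rceil$. By (6), the $L_q$ norm of $(nm)^{-1}\sum_{i\in G}\sum_l\epsilon_{il}Z_{il}$ is at most $C_q\sigma n^{-\gamma/(4\rho)}$. Markov's inequality and the Cauchy–Schwarz inequality finish the proof. ∎

Fix a fold with complement $I$. Call a true cell *heavy* if it contains at least $\pi_0n/(2\bar K^p)$ subjects of $I$. By (A5), every true entry occurs in a heavy cell. For $B$ of the true sizes, it follows that
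$$r(B)\le C\max_{w\text{ heavy}}\|B_w-B_w^*\|_\Gamma. \tag{15}$$
Indeed, when $p=1$ every cell is heavy. When $p\ge2$, the last part of (A3) bounds the error of each entry, and any cell arises from a heavy one by changing at most $p$ entries.

**Lemma S2.** *W.h.p., Step 1 returns a dictionary of the true sizes with $r(B)=o(1)$ after relabeling.*

*Proof.* Let $T(B)=(nm)^{-1}\sum_{i\in I}\min_v\|x_i(B_v-B^*_{z_i})\|^2$. Expand each loss around $B^*_{z_i}$ by (9). Uniformly over dictionaries and assignments, the noise terms contribute at most
$$\frac Cn\sum_i\Big\|\frac1m\sum_l\epsilon_{il}X_{il}\Big\|\le\frac{C\sigma}{\sqrt m}=o(\lambda)$$
w.h.p., by (6). Up to an additive term free of $B$, the first term of (2) therefore lies between $T(B)/(2A)-o(\lambda)$ and $AT(B)/2+o(\lambda)$. Rounding $B^*$ to the nets gives a candidate with $T\le C\lambda^2$ w.h.p. The minimizer of (2) consequently satisfies
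$$\sum_jK_j(B)\le\sum_jK_j,\qquad T(B)\le C\lambda.$$

Fix a candidate $B$ and a heavy cell $w$, and put $t=1/(6A\bar K^p)$. By (7), each subject in $w$ satisfies
$$\min_v\|x_i(B_v-B_w^*)\|^2\ge mt^2\min_v\|B_v-B_w^*\|_\Gamma^2$$
with probability at least $1/2$. By Hoeffding's inequality, w.h.p. at least a quarter of the cell's subjects in $I$ do so, simultaneously for all $n^{o(1)}$ candidates and all heavy cells.

Hence the minimizer has $\min_v\|B_v-B_w^*\|_\Gamma\le C\sqrt\lambda$ for every heavy $w$. The true intercept and every true entry are thus approximated within $\omega(C\sqrt\lambda)=o(1)$ in the supremum norm. By (A6), $K_j(B)\ge K_j$ for every $j$, and the bound on the sum forces equality. ∎

The next argument follows the contraction scheme of Lu and Zhou (2016) and Gao and Zhang (2022).

**Lemma S3.** *W.h.p., $r(\hat B)\le Cr_n$, where $r_n=\min\{\sigma+n^{-\rho},\ \sigma H^{-7}+n^{-\rho+\gamma/2}\}\to0$.*

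*Proof. Atypical subjects.* For a large constant $\Lambda$, call subject $i$ *bad* if some $v\ne z_i$ satisfies
$$\epsilon_i^Tg_{iv}>\|g_{iv}\|^2/(8A)\quad\text{or}\quad\|\epsilon_i\|>\Lambda\|g_{iv}\|.$$
By the definition of $Q$, $\Pr(\|g_{iv}\|^2\le\sigma^2Q/2)\le e^{-Q/2}$. Outside this event, the first inequality has probability at most $e^{-cQ}$ by (8), and the second implies $\|\epsilon_i\|^2/\sigma^2>\Lambda^2Q/2$.

The variable $\|\epsilon_i\|^2/\sigma^2$ has mean at most $Am\le CQ$. By (6), its $2k$-th central moment is at most $C_kQ^k$. Thus, for $\Lambda$ large enough, $\Pr(i\text{ is bad})\le C_kQ^{-k}$ for every $k$. Using the Cauchy–Schwarz inequality, (6) and $H\le\log n$, we get w.h.p.
$$\#\{\text{bad }i\}=o(n),\qquad\frac1{nm}\sum_{i\text{ bad}}\|\epsilon_i\|^2\le C\sigma^2H^{-14},\qquad\frac1{nm}\sum_i\|\epsilon_i\|^2\le C\sigma^2. \tag{16}$$

We work on this event and on the events of Lemma S1 for $I$ and for its intersections with the true cells. The constant $\delta\le1$ is chosen below. By (7) and Hoeffding's inequality, we may also assume that at most $\eta n/3$ subjects have $\min_{v\ne z_i}\|g_{iv}\|\le t\sqrt m$, for a small constant $t>0$. The rest of the proof is deterministic.

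*Assignment.* Consider one iteration from $B$ to $B'$. Write $r=r(B)$, and mark quantities associated with $B'$ by primes. Let $S=\{i\in I:\tilde z_i\ne z_i\}$ and $g_i=g_{i\tilde z_i}$. For $i\in S$, (10) gives
$$\|g_i\|\le C(\|\epsilon_i\|+U_i),\qquad\text{and}\qquad\|g_i\|+\|\epsilon_i\|\le CU_i\ \text{ if }i\text{ is not bad}. \tag{17}$$
Apart from $o(n)+\eta n/3$ subjects, every member of $S$ therefore has $U_i^2\ge ct^2m$. By (12), at most $Cn(r^2+C_\delta n^{-2\rho})/t^2$ subjects of $I$ have this property. So there is a constant $r_0>0$ such that $r\le r_0$ implies $|S|\le\eta n$.

*Update.* Assume $r\le r_0$. Since $B^*$ is feasible in the update, (9) yields
$$\frac1{2A}\sum_{i\in I}\|u'_{i\tilde z_i}\|^2\le\sum_{i\in I}\epsilon_i^Tu'_{iz_i}+\sum_{i\in S}(2\|\epsilon_i\|+A\|g_i\|)U_i'.$$
Put $W=|(nm)^{-1}\sum_{i\in I}\epsilon_i^Tu'_{iz_i}|$. With (16) and (17), we obtain
$$\frac1{nm}\sum_{i\in I}\|u'_{iz_i}\|^2\le2AW+C\sigma^2H^{-14}+\frac C{nm}\sum_{i\in S}(U_i^2+U_i'^2).$$
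Applying (12) to both sides and then (15) gives
$$c_1r'^2\le2AW+C\sigma^2H^{-14}+C_1\delta(r^2+r'^2)+CC_\delta n^{-2\rho},$$
where $c_1$ and $C_1$ do not depend on $\delta$. Fix $\delta\le c_1/(8C_1)$.

The Cauchy–Schwarz inequality, (12) and (16) give $W\le C\sigma(r'+n^{-\rho})$. Inequality (13) gives $W\le C\sigma H^{-7}(r'+n^{-\rho+\gamma/2})$. Insert either bound and absorb the term that is linear in $r'$. This yields
$$r'^2\le r^2/4+Cr_n^2.$$
By Lemma S2 and induction, all iterates satisfy $r\le r_0$. The claim follows because $4^{-\log^2n}\le n^{-2\rho}\le r_n^2$. ∎

**Lemma S4.** *Let $B$ be a nonrandom admissible dictionary of the true sizes, let $r=r(B)$, and let $\hat z_i\in\arg\min_vL_i(B_v)$. Then*
$$\Pr(\hat z_i\ne z_i)\le\{Cm(\sigma+r)\}^m.$$
*If $r\le\sigma H^{-6}$, then with probability at least $1-Ce^{-cH^2}$,*
$$L_i(B^*_{\hat z_i})\le\min_vL_i(B_v^*)+C\sigma^2/H. \tag{18}$$

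*Proof.* Fix $v\ne z_i$ and let $y=x_i(B_v-B_{z_i})=g_{iv}+u_{iv}-u_{iz_i}$. Suppose first that $\|g_{iv}\|>C_2U_i$, with $C_2$ large. Then $\|g_{iv}\|/2\le\|y\|\le2\|g_{iv}\|$, and by (10) the choice $\hat z_i=v$ requires $\epsilon_i^Ty\ge c\|y\|^2$. By (8) and (7), this case contributes at most $Ee^{-c\|g_{iv}\|^2/\sigma^2}\le(C\sigma)^m$.

Otherwise, almost surely, $\|g_{iv}\|\le C_2\|x_i(h)\|$ for some nonzero $h=B_w-B_w^*$. Put $F=\sum_l|\langle X_{il},h\rangle|/\|h\|_\Gamma$, so that $\|x_i(h)\|\le rF$. Splitting according to $k-1\le F<k$, and using (A3) and independence over $l$, we get
$$\Pr(\|g_{iv}\|\le C_2rF)\le\sum_{k\ge1}e^{1-k}E\big[e^F\mathbf 1\{\max_l|g_{ivl}|\le C_2rk\}\big]\le\sum_{k\ge1}e^{1-k}(Crk)^m\le(Cmr)^m.$$
Summing over $v$ and $w$ proves the first claim.

For the second claim, the tail bounds of Section S1, (A3) and $m\le CH^2$ show that the following hold outside an event of probability $Ce^{-cH^2}$:

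- every coordinate of $\epsilon_i$ has modulus at most $\sigma H^2$;
- every coordinate of every $u_{iv}$ has modulus at most $rH$;
- $\epsilon_i^Tg_{iv}\le\|g_{iv}\|^2/(8A)$ whenever $\|g_{iv}\|>\sigma H$.

Then $\|\epsilon_i\|\le C\sigma H^3$ and $U_i\le C\sigma H^{-4}$. By (10), a cell with $\|g_{iv}\|>\sigma H$ minimizes neither $L_i(B_v)$ nor $L_i(B_v^*)$. For every other cell, (9) gives
$$|L_i(B_v)-L_i(B_v^*)|\le(\|\epsilon_i\|+A\|g_{iv}\|)U_i+AU_i^2\le C\sigma^2/H.$$
This proves (18). ∎

*Proof of Theorem 1.* Lemmas S2 and S3 give (i) with $\xi_n=C\omega(r_n)$. On the event in (i), condition (A6) makes the alignment of the folds correct. It remains to bound the probability that $\hat z_i\ne z_i$.

Subject $i$ is independent of the dictionary used to classify it, so Lemma S4 applies conditionally on that dictionary. With $r\le C(\sigma+n^{-\rho})$, it gives the first bound in (ii) for each subject.

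If $\sigma\ge n^{-\rho+\gamma}$, then $Cr_n\le\sigma H^{-6}$. Under (18), $\hat z_i=v$ implies $dP_{z_i}\le e^{C/H}dP_v$, and
$$P_{z_i}\big(dP_{z_i}\le e^{C/H}dP_v\big)\le e^{C/H}\int\min(dP_{z_i},dP_v)\le e^{C/H}e_n\qquad(v\neq z_i).$$
Moreover, $e^{-cH^2}\le e^{-cQ^2}+e^{-c\log^2n}=o(e_n)+O(n^{-q})$ by (11). This gives the second bound in (ii), again for each subject.

For (iii), let $m_0$ be the least integer with $m_0\rho>1$. Choose $\gamma$ with $m_0(\rho-\gamma)>1$, and take $q=2$. If $\sigma\ge n^{-\rho+\gamma}$, the second bound is $o(1/n)$. Otherwise, the first bound is at most $(Cn^{-\rho+\gamma}\log^2n)^{m_0}+Cn^{-2}=o(1/n)$. A union bound over the subjects, together with (i), proves (4). ∎

### S3 Proofs of Theorem 2 and Proposition 3

Call the first $\lceil n/2\rceil$ subjects *anchors* and the others *free*. Give the anchors known labels so that each subgroup contains at least $\pi_0n$ anchors. Condition (A5) then holds whatever the free labels are.

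Convert an estimated partition into labels by giving each estimated subgroup the most frequent label among its anchors, or any label if it has no anchors. Suppose the best matching makes $M$ errors. If $M<\pi_0n/2$, majority voting reproduces that matching and makes at most $M$ errors. Otherwise it makes at most $n\le2M/\pi_0$ errors. In both cases,
$$\#\{\text{label errors for covariate }j\}\le2n\,\mathrm{sMR}/\pi_0. \tag{19}$$

*Proof of Theorem 2.* Let $v,w$ attain $e_n$, and draw the free labels independently and uniformly from $\{v,w\}$. They are independent under the posterior, and each has Bayes error $e_n/2$. Any rule therefore gets all of them right with probability at most $(1-e_n/2)^{\lfloor n/2\rfloor}\le e^{-(n-1)e_n/4}$.

Exact partitions determine all labels by (19). Estimates within $\Delta/2$ determine them by rounding to the nearest true entry. This proves the two probability bounds. Applying (19) to a covariate in which $v$ and $w$ differ gives the bound on sMR. ∎

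*Proof of Proposition 3.* Write $g=\langle X,B_2^*-B_1^*\rangle$. By (7) and dominated convergence,
$$e_n/\sigma=\sigma^{-1}\Pr(|g|\le2\sigma|N|)\to2\sqrt{8/\pi}\,f(0).$$
The oracle rule $\arg\min_vL_i(B_v^*)$ errs independently across subjects, each time with probability $e_n/2$. Its success probability $(1-e_n/2)^n$ has the stated limit, and the probability that it reverses all labels tends to zero.

Here $H\asymp\log n$, and $\sigma\ge n^{-\rho+\gamma}$ for small $\gamma$. By (18), outside an event of probability $o(1/n)$, CAM disagrees with the oracle at subject $i$ only if the log-likelihood ratio has modulus at most $C/H$. Given the covariate, this ratio is normal with mean $d^2/2$ and variance $d^2$, where $d=|g|/\sigma$.

Split into the ranges $d\le H^{-1/3}$, $H^{-1/3}<d\le H^{1/3}$ and $d>H^{1/3}$. By (7), they contribute at most
$$C\sigma H^{-1/3},\qquad C\sigma H^{1/3}\cdot H^{-2/3},\qquad C\sigma e^{-cH^{2/3}},$$
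respectively. The total is $o(1/n)$, so CAM agrees with the oracle at every subject with probability tending to one.

For optimality, fix one subject in each subgroup and draw the other labels uniformly. Then (A5) holds with probability tending to one, and every estimator succeeds with probability at most $(1-e_n/2)^{n-2}$. ∎

### S4 Proof of Theorem 4

*A prior that acts as noise.* Use the anchors of Section S3, and draw the free cells independently and uniformly. Let $D$ be the least power of two exceeding $C_3nm$, with $C_3$ large. Independently draw $\vartheta=(\vartheta_k)_{D<k\le2D}$ from the density $\varphi(\vartheta)=\prod_k\cos^2(\pi\vartheta_k/2)$ on $[-1,1]^D$, the prior familiar from the van Trees inequality. Put
$$h=c_2D^{-s-1/2}\sum_{D<k\le2D}\vartheta_k\psi_k.$$
These wavelets form one level, and their supports have bounded overlap. Hence $\|h\|_{C^s}\le R/2$ for small $c_2$. Take $\alpha=0$, entries $h$ and $h+\Delta$ for the first covariate, and entries $0$ and $\Delta$ for the others. Conditions (A2) and (A6) hold.

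The vector of all responses is $Y=\mathbf M\vartheta+o_z+\epsilon$. The offset $o_z$ depends only on the labels and on the *first scores*, by which we mean the coefficients of $\psi_1$ in the covariates. Also $\mathbf M=c_2D^{-s-1/2}\,\Xi\,\mathrm{diag}(k^{-a})$, where $\Xi$ is an $nm\times D$ matrix of independent uniform variables that is independent of the first scores.

With probability at least $1-2e^{-t^2}$, the smallest singular value of $\sqrt3\,\Xi^T$ is at least $\sqrt D-C(\sqrt{nm}+t)$ (Vershynin, 2018, Theorem 4.6.1). Thus $\mathbf M\mathbf M^T\succeq cD^{-2\rho}\,\mathrm{Id}$ on an event $\mathcal E$ that depends only on $\Xi$ and has probability at least $1/2$. On $\mathcal E$, every $y\in\mathbb R^{nm}$ equals $\mathbf Md$ for some $d$ with $\|d\|\le Cn^\rho\|y\|$.

Condition on the covariates. Shifting $Y$ by $y$ amounts to shifting $\vartheta$ by $d$. The function $\sqrt\varphi$, extended by zero, is Lipschitz, so this shift changes the law in total variation by at most
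$$\|\sqrt\varphi-\sqrt{\varphi(\cdot-d)}\|_2\le\|d^T\nabla\sqrt\varphi\|_2=\frac\pi2\|d\|.$$
Shifting $\epsilon$ instead gives the bound $\|y\|/\sigma$. Set $\tau=c_3(\sigma+n^{-\rho})\le\Delta$, with $c_3$ small. We have proved the following.

(∗) *On $\mathcal E$, two label vectors whose offsets differ by at most $\tau$ in Euclidean norm give conditional laws of $Y$ at total variation distance at most $1/2$.*

*Part (i).* Fix a free subject. With probability at least $c\tau^m$, all $m$ first scores of its first covariate have modulus at most $\tau/(\Delta\sqrt m)$. This event is independent of $\mathcal E$. When both occur, (∗) applies to switching the subject's first label, so any rule gets that label wrong with conditional probability at least $1/4$. Sum over the free subjects and use (19).

*Part (ii).* Fix a free subject, and let $Z$ count the other cells whose offset for this subject is within $\tau$ of its own. By symmetry of the scores, $Z$ is distributed as the number of nonempty sets $S\subset\{1,\dots,p\}$ with $|\sum_{j\in S}\zeta_{j1}|\le\tau/\Delta$.

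Each such sum is symmetric and unimodal, has variance at most $p/3$, and has density at most $1/2$. Each event therefore has probability between $c\tau/\sqrt p$ and $C\tau$. Given two distinct sets, some index belongs to only one of them, and integrating over that score first bounds the joint probability by $C\tau^2$. Hence
$$\Pr(Z>0)\ge\frac{(EZ)^2}{EZ^2}\ge\frac cp\min(2^p\tau,1).$$

For each free subject, sort its $2^p$ possible offsets. Within each maximal run with consecutive gaps at most $\tau$, pair the first cell with the second, the third with the fourth, and so on. This pairing depends only on the first scores, and it covers at least half of the cells that have a neighbor within $\tau$. The subject's own cell is uniform, so it is paired with probability at least $\Pr(Z>0)/2$. These events are independent across subjects and independent of $\mathcal E$. Under the hypothesis of (ii), some free subject has a paired cell with probability bounded away from zero.

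Move the first such subject to its partner cell. Given the covariates, this map is an involution on the label vectors concerned. It preserves the prior and, because of the anchors, changes at least one partition. By (∗), on $\mathcal E$ the failure probabilities of any estimator at two partner vectors sum to at least $1/2$. Averaging proves (ii). ∎

### S5 Proof of Theorem 5

Let $\tau=\tau(B^*)$, so that $\tau\ge n^\gamma(\sigma+n^{-\rho})/\log^3n$. W.h.p., $|\epsilon_i|\le\tau$ for all $i$. Then $B^*$ satisfies (3), whence $\mathcal K(\hat B)\le\mathcal K$ and $\tau(\hat B)\ge\tau$.

*Discretization.* Put $\nu=n^{-\rho+\gamma/2}$. Apply (14) to $(1,X_1)$ with $D\asymp\nu^{-1/\rho}$, and cover a bounded subset of the space $V$. This gives a $\nu$-net of the Hölder ball in $\|\cdot\|_\Gamma$, lying inside the ball, with log-cardinality $O(n^{1-\gamma/(2\rho)}\log n)$. Use a $\nu$-grid for the intercept. Since $p\le A\log n$, there are $e^{o(n)}$ net dictionaries.

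Let $B^\circ$ be the rounding of $\hat B$, with the same sizes. By (12), applied to each $(1,X_j)$ separately, w.h.p.
$$\frac1n\sum_{i\in I}\max_v\langle X_i,\hat B_v-B_v^\circ\rangle^2\le Cp^2\nu^2=o(\tau^2).$$
Say that $i$ is *close* to $B$ if $\min_v|\langle X_i,B_v-B^*_{z_i}\rangle|\le3\tau(B)$. By (3) and the last display, all but $o(n)$ subjects of $I$ are close to $B^\circ$.

For a fixed $B$, (7) bounds the probability that $i$ is close to $B$ by
$$\Psi_i(B)=\sum_v\frac{3A\tau(B)}{\|B_v-B^*_{z_i}\|_\Gamma}.$$
Suppose that $\Psi_i(B)\le1/2$ for all members of some true subgroup. By Hoeffding's inequality, with probability $1-e^{-cn}$ at least a quarter of its members in $I$ are not close to $B$. A union bound over the net dictionaries and the subgroups therefore shows that w.h.p.
$$\text{every true subgroup has a member }i\text{ with }\Psi_i(B^\circ)>1/2. \tag{20}$$

*Identifying the dictionary.* By (20) and the last part of (A3), every true entry is within $C\mathcal K(B^\circ)\tau(B^\circ)\le C/n$, in $\|\cdot\|_\Gamma$, of an entry of $B^\circ$ for the same covariate. Distinct true entries for a covariate are at least $c$ apart in this norm, uniformly in $j$, by (A6) and the common marginal law. Thus $K_j(B^\circ)\ge K_j$ for all $j$. Since $\mathcal K(B^\circ)\le\mathcal K$, equality holds throughout, and we relabel accordingly.

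Now $\|B_v^\circ-B^*_{z_i}\|_\Gamma\ge c$ for $v\ne z_i$, again by (A3). These cells contribute at most $C\mathcal K\tau=o(1)$ to $\Psi_i(B^\circ)$. The subjects in (20) must therefore satisfy $\|B^\circ_{z_i}-B^*_{z_i}\|_\Gamma\le C\tau$. Every entry of $B^\circ$, and hence of $\hat B$, is then within $C\tau$ of the truth in $\|\cdot\|_\Gamma$. Changing at most $p$ entries of one of these cells gives $r(\hat B)\le Cp\tau$.

The modulus $\omega$ of $(1,X_1)$ turns the bound on the entries into uniform consistency in the supremum norm. In particular, the folds are aligned correctly.

*Classification.* For a held-out subject, (A3) and $\mathcal K\le n^\rho$ give $U_i\le r(\hat B)\log n\le C\tau\log^2n$ w.h.p. An error requires $|g_{iv}|\le2|\epsilon_i|+2U_i\le C\tau\log^2n$ for some $v\ne z_i$. By (7), this has probability at most $C\mathcal K\tau\log^2n=C/(n\log n)$. A union bound over the subjects proves (4). ∎

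### S6 On Condition (A3)

*Standard designs.* Suppose each $X_j$ is a mean function plus a series in standardized scores, with all scores independent. Let the scores be Gaussian, or uniformly bounded with uniformly bounded densities. The first inequality in (A3) is then the usual sub-Gaussian bound for independent sums.

For the second inequality, it suffices to take $t\le1/2$. Write $\langle X,g\rangle=g_0+\kappa W$, where $W$ is a unit-variance combination of the scores, $\kappa\ge0$ and $g_0^2+\kappa^2=1$. On the event $E_t=\{|g_0+\kappa W|\le t\}$, we have $1\le|g_0|+\kappa\le1/2+\kappa(1+|W|)$, so $1\le2\kappa e^{|W|}$. Therefore
$$E[e^{|\langle X,h\rangle|}\mathbf 1_{E_t}]\le2\kappa\sum_{\pm,\pm}E[e^{\pm\langle X,h\rangle\pm W}\mathbf 1_{E_t}].$$

Each of the four exponential tilts has a bounded normalizing constant. Under each tilt, the scores remain independent with uniformly bounded densities. A linear combination, with unit coefficient vector, of independent variables with densities at most $M$ has density at most $\sqrt2M$ (Rudelson and Vershynin, 2015, Theorem 1.2). For an infinite series, apply this after conditioning on a tail. Thus $E_t$ has tilted probability at most $Ct/\kappa$, and the last display is at most $Ct$.

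The last part of (A3) holds for independent centered covariates. None of these constants depends on $p$, so design (5) is covered in all our theorems.

*Some regularity is necessary.* Take Gaussian responses with $m=p=1$. Let $X_1$ equal each of $\psi_k$ and $-\psi_k$ with probability $2^{-k-1}$. Take the entries $0$ and $\Delta\psi_1+c\sum_{k\ge2}2^{-k}\psi_k$, with $c$ small and $R\ge2\Delta$. All conditions except (A3) hold, and $ne_n\to0$ if $\sigma$ decreases fast enough.

With probability bounded away from zero, the index $k=\lceil\log_2n\rceil$ occurs for exactly one subject, and that subject is free. Exchanging the $k$-th coefficients of the two entries and switching that subject's label leaves the conditional law of the responses unchanged. Under the uniform prior on these two dictionaries and on the free labels, every estimator therefore fails with probability bounded away from zero.

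## References

Bahadur, R. R. and R. Ranga Rao (1960). On deviations of the sample mean. *Annals of Mathematical Statistics* 31, 1015–1027.

Bonhomme, S. and E. Manresa (2015). Grouped patterns of heterogeneity in panel data. *Econometrica* 83, 1147–1184.

Crambes, C., A. Kneip, and P. Sarda (2009). Smoothing splines estimators for functional linear regression. *Annals of Statistics* 37, 35–72.

Dreveton, M., A. Gözeten, M. Grossglauser, and P. Thiran (2024). Universal lower bounds and optimal rates: Achieving minimax clustering error in sub-exponential mixture models. *COLT*. arXiv:2402.15432.

Gao, C., Z. Ma, A. Y. Zhang, and H. H. Zhou (2017). Achieving optimal misclassification proportion in stochastic block models. *Journal of Machine Learning Research* 18.

Gao, C. and A. Y. Zhang (2022). Iterative algorithm for discrete structure recovery. *Annals of Statistics* 50, 1066–1094.

Ghosh, A. and K. Ramchandran (2020). Alternating minimization converges super-linearly for mixed linear regression. arXiv:2004.10914.

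Hinrichs, A., D. Krieg, E. Novak, J. Prochno, and M. Ullrich (2021). Random sections of ellipsoids and the power of random information. *Transactions of the American Mathematical Society* 374, 8691–8713.

Koltchinskii, V. and K. Lounici (2017). Concentration inequalities and moment bounds for sample covariance operators. *Bernoulli* 23, 110–133.

Lu, Y. and H. H. Zhou (2016). Statistical and computational guarantees of Lloyd's algorithm and its variants. arXiv:1612.02099.

Ma, S. and J. Huang (2017). A concave pairwise fusion approach to subgroup analysis. *Journal of the American Statistical Association* 112, 410–423.

Ndaoud, M. (2022). Sharp optimal recovery in the two component Gaussian mixture model. *Annals of Statistics* 50, 2096–2126.

Rudelson, M. and R. Vershynin (2015). Small ball probabilities for linear images of high-dimensional distributions. *International Mathematics Research Notices* 2015, 9594–9617.

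Sun, X., B. Zhao, and F. Xue (2025). Generalized heterogeneous functional model with applications to large-scale mobile health data. arXiv:2501.01135.

Sun, X., B. Zhao, and F. Xue (2026). Generalized heterogeneous functional model with applications to large-scale mobile health data. arXiv:2601.10994.

Sun, Y., Z. Liu, and W. Wang (2022). Subgroup analysis for the functional linear model. arXiv:2211.15051.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Yao, F., Y. Fu, and T. C. M. Lee (2011). Functional mixture regression. *Biostatistics* 12, 341–353.

Yi, X., C. Caramanis, and S. Sanghavi (2014). Alternating minimization for mixed linear regression. *ICML*. arXiv:1310.3745.
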